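# When Is a Small Collusion Enough? Ties, Lotteries, and the SCP Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transaction fee mechanism is $c$-side-contract-proof ($c$-SCP) if the miner cannot profit by colluding with at most $c$ users, and SCP if this holds for all $c$. Gafni [6] showed that 2-SCP equals SCP for deterministic anonymous mechanisms that break ties consistently, and asked whether the tie-breaking assumption can be removed. We remove it, in the same model (individual rationality, burn balance, and payoffs unaffected by appending zero bids). Without anonymity, we find the exact tie-breaking condition under which a deterministic 2-SCP mechanism is SCP.

We then allow randomization. Every 2-SCP mechanism whose confirmation probabilities take countably many values becomes SCP after a change on a measure-zero set of bids that preserves all honest payoffs. The same holds for $c$-SCP mechanisms, $c\ge2$, in which the confirmation probabilities of any $c+1$ users range over a set of zero volume. The measure-zero change cannot be avoided in general, and the dimension bound is tight. In particular, the hierarchy is strict at every level for anonymous randomized single-item auctions. We also show that 1-SCP and Global-SCP together imply SCP.

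## 1 Introduction

A blockchain allocates block space through a Transaction Fee Mechanism (TFM), which decides who is confirmed, what they pay, and how much is burned. The miner runs this auction, and can omit bids, invent bids, and make side contracts with users. Chung and Shi [4] call a TFM $c$-SCP if no such contract with at most $c$ users is profitable.

Large contracts are harder to arrange than small ones, so it matters whether they are more powerful. The main theorem of Gafni [6, Theorem 3.14] says that they are not: 2-SCP implies SCP. It assumes that the mechanism is deterministic, anonymous, and breaks ties consistently. These assumptions are restrictive. For example, an anonymous deterministic mechanism cannot choose between two equal bids for the last slot of a block.

> **Question:** Which of these assumptions are needed for the SCP hierarchy to collapse?

We work in the model of [6], recalled in Section 2, and prove the following.

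1. **Consistent tie-breaking is not needed** (Theorem 3.8). Every deterministic anonymous 2-SCP mechanism is SCP. This answers the first open question of [6]. Without anonymity, a deterministic mechanism is SCP if and only if it is 2-SCP and *stable*: when the winners all raise their bids and the losers all lower theirs, none of them changes status.

2. **Up to tie-breaking, anonymity is not needed, and determinism can be relaxed** (Theorem 3.11). Call a mechanism *$c$-thin* if the confirmation probabilities of any $c+1$ bidders range over a set of zero volume. For $c\ge2$, every $c$-thin $c$-SCP mechanism agrees almost everywhere with an SCP mechanism, and has the same honest payoffs everywhere. The case $c=2$ covers all deterministic mechanisms and all mechanisms with rational confirmation probabilities.

3. **Both remaining qualifications are necessary** (Propositions 5.1 and 5.2). For each $c\geq1$, a deterministic auction with lexicographic, consistent tie-breaking is $c$-SCP but not $(c+1)$-SCP. There is also a $(c+1)$-thin single-item $c$-SCP auction whose payoffs differ from those of every $(c+1)$-SCP mechanism.

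Our method also shows that SCP is the intersection of 1-SCP and Global-SCP, with or without randomization and anonymity (Corollary 4.1). This settles a question of Gafni and Yaish [7] that is listed as open in [6].

### 1.1 Related Work

#### 1.1.1 Collusion in TFMs

Roughgarden [12] introduced collusion resistance as a requirement for TFMs. Chung, Roughgarden and Shi [3] defined Global-SCP, which concerns only the coalition of the miner and all users. They showed that deterministic weakly symmetric Global-SCP mechanisms confirm the highest bids and burn an amount that depends only on their number; see also [7]. Ganesh, Thomas and Weinberg [8] treat this coalition as a single buyer of many items, a view that we also use.

The closest work is [6]. It decomposes a collusion into single-bidder moves, and we do not rely on that argument. A gap between 1-SCP and 2-SCP was already known [3, 7], and Zhang, Park and Wu [16, Lemma 6.5] give a 1-SCP second-price auction with two winners. Our contribution to separations is the range $c\ge2$.

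#### 1.1.2 Techniques we borrow

The link between incentives and convexity is classical [10, 11]. That resistance to pairs makes one agent's utility independent of another's report goes back to Schummer [13] and Goldberg and Hartline [9]. Shi, Chung and Wu [14] use a version of this for truthful TFMs. Stability is a form of Maskin monotonicity. Combining sup-convolution with Alexandrov's theorem is standard in the theory of viscosity solutions [2]. The matrix in Proposition 5.2 is a standard example of a locally positive semidefinite matrix [1].

### 1.2 An Overview of Our Proof

Under 2-SCP, a truthful bidder's utility depends only on their own bid. A coalition therefore cannot take anything from outsiders by changing its own bids, and all coalitions maximize the same function: the total surplus $W$. Roughly, $c$-SCP says that the confirmation vector is a subgradient of $W$ in every $c$ coordinates, and SCP says that it is a subgradient in all coordinates at once. Two things can go wrong between these statements.

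(i) $W$ may fail to be convex. For deterministic mechanisms this never happens, since pushing each bid to the ends of its range expresses $W$ as a maximum of affine functions. For thin mechanisms we regularize $W$ without creating new gradients. The small principal minors of its Hessian are then nonnegative by $c$-SCP, and the large ones vanish by thinness.

(ii) At a kink of $W$, the mechanism may choose an outcome that looks optimal to each small group but is not optimal overall. For deterministic mechanisms, anonymity or stability rules this out. In general we repair it by taking limits of nearby outcomes.

## 2 Model and Preliminaries

Each bidder has one transaction and a value in $\mathbb R_+=[0,\infty)$. For a vector $b$ and a set $S$, let $b(S)=\sum_{i\in S}b_i$, and let $1_S$ be the indicator vector of $S$.

### 2.1 Transaction Fee Mechanisms

**Definition 2.1 (Mechanism).** For each number $n$ of bids, a mechanism has a confirmation rule $a:\mathbb R_+^n\to[0,1]^n$ and payment and burning rules $p,\beta:\mathbb R_+^n\to\mathbb R_+^n$. It is individually rational and burn-balanced:
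$$0\le\beta_i(b)\le p_i(b)\le b_i\,a_i(b).$$
It is *deterministic* if $a$ takes values in $\{0,1\}^n$. Otherwise the rules denote expectations, and colluders act before the coins are tossed. It has *block size* $k$ if $\sum_i a_i(b)\le k$ always.

The *honest payoffs* of the bidders and the miner, and their sum, are
$$u_i(b)=b_ia_i(b)-p_i(b),\qquad \mu(b)=\sum_i\big(p_i(b)-\beta_i(b)\big),\qquad W(b)=\mu(b)+\sum_iu_i(b).$$
All are nonnegative. Also, $u_i(b)=0$ when $b_i=0$, and $W(0)=0$.

Throughout, appending a bid of zero changes neither $\mu$ nor any $u_i$. The same identification is used in [6], which writes omitted bids as zeros and turns fake bids into bidders of value zero (Definition 2.4 and the proof of Lemma 3.1 there).

As in [6], a mechanism is *anonymous* if its rules commute with permutations of the bids. Equal bids then receive equal treatment. It is *weakly symmetric* [3] if it uses identities only to order equal bids. We assume these properties only where stated.

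**Definition 2.2 (Side contracts).** Let $v\in\mathbb R_+^n$ be the true values. A *collusion* of the miner with a possibly empty set $C\subseteq[n]$ submits $b\in\mathbb R_+^{n'}$, where $n'\ge n$ and $b_j\in\{v_j,0\}$ for $j\in[n]\setminus C$. The bids in $F=[n']\setminus[n]$ are fake, and we set $v_i=0$ for $i\in F$. The collusion is *beneficial* if
$$\mu(b)+\sum_{i\in C\cup F}\big(v_ia_i(b)-p_i(b)\big)>\mu(v)+\sum_{i\in C}u_i(v).\tag{1}$$
A mechanism is *$c$-SCP* if no collusion with $|C|\le c$ is beneficial, and *SCP* if it is $c$-SCP for all $c$. It is *Global-SCP* if no collusion with $C=[n]$ is beneficial.

## 3 From 2-SCP to SCP

Our arguments center on the following inequality for $w,b\in\mathbb R_+^n$:
$$W(w)\ \ge\ W(b)+a(b)\cdot(w-b).\tag{$\star$}$$
Its right side equals $w\cdot a(b)-\sum_i\beta_i(b)$, the total surplus when the values are $w$ and the bids are $b$. We call $b$ *good* if $(\star)$ holds for all $w$.

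### 3.1 All coalitions maximize the same function

**Lemma 3.1 (Envelope Formula).** *Suppose $C\subseteq[n]$ has no beneficial collusion, and let $W_C=\mu+\sum_{i\in C}u_i$. If $w$ and $b$ agree outside $C$, then*
$$W_C(w)\ge W_C(b)+a(b)\cdot(w-b).\tag{2}$$
*For $i\in C$, the function $a_i$ is nondecreasing in $b_i$, and*
$$W_C(b)-W_C(0,b_{-i})=\int_0^{b_i}a_i(t,b_{-i})\,dt.\tag{3}$$

*Proof.* Inequality (2) is the negation of (1) with $v=w$ and $F=\emptyset$. Applying it in both directions gives, for $s<t$,
$$(t-s)\,a_i(s,b_{-i})\le W_C(t,b_{-i})-W_C(s,b_{-i})\le(t-s)\,a_i(t,b_{-i}).$$
This proves monotonicity. Summing over finer and finer partitions of $[0,b_i]$ gives (3). ∎

**Lemma 3.2 (2-SCP ⟹ A Common Objective).** *A $c$-SCP mechanism with $c\ge2$ satisfies:*

- **(P1)** *$u_i(b)=g_i(b_i)$ for some functions $g_i$.*
- **(P2)** *Replacing bids by zeros does not increase $\mu$.*

*Moreover, $(\star)$ holds whenever $w$ and $b$ differ in at most $c$ coordinates, and (3) holds with $W$ in place of $W_C$.*

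*Proof.* For $i\ne j$, subtract (3) for $C=\{i\}$ from (3) for $C=\{i,j\}$. This gives $u_j(b)=u_j(0,b_{-i})$, which proves (P1). The empty coalition gives (P2). By (P1), $W-W_C$ does not depend on the bids in $C$, so (2) and (3) carry over to $W$. ∎

In particular, $W$ is nondecreasing and 1-Lipschitz in each coordinate. The next lemma goes in the other direction, and accounts for omitted and fake bids.

**Lemma 3.3 (A Sufficient Condition).** *Suppose (P1) and (P2) hold, and $(\star)$ holds whenever $w_j\in\{b_j,0\}$ for all but at most $c$ indices $j$. Then the mechanism is $c$-SCP. In particular, if (P1) and (P2) hold and every bid vector is good, it is SCP.*

*Proof.* Take a collusion as in Definition 2.2 with $|C|\le c$. Let $w$ equal $v$ on $C$, zero on $F$, and $b$ on $O=[n]\setminus C$. The left side of (1) is
$$W(b)+a(b)\cdot(w-b)-\sum_{j\in O}g_j(b_j)\ \le\ W(w)-\sum_{j\in O}g_j(w_j)\ =\ \mu(w)+\sum_{i\in C}g_i(v_i).$$
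The vector $w$ arises from $v$ by zeroing some bids and appending zeros. Hence $\mu(w)\le\mu(v)$, and (1) fails. ∎

### 3.2 Deterministic mechanisms

In Lemmas 3.4–3.6 the mechanism is deterministic and 2-SCP. Let $A(b)$ denote the confirmed set.

**Lemma 3.4 (Pushing to the Corners).** *There is a function $\kappa:2^{[n]}\to[0,\infty]$, nondecreasing under inclusion and with $\kappa(\emptyset)=0$, such that*
$$W(b)=\max_{S\subseteq[n]}\big(b(S)-\kappa(S)\big).\tag{4}$$
*If $W$ is symmetric, then $\kappa(S)$ depends only on $|S|$.*

*Proof.* Fix $M\ge\max_ib_i$. The integrand in (3) is nondecreasing and takes values in $\{0,1\}$. So on $[0,M]$ we have $W(t,b_{-i})=W(0,b_{-i})+\max\{0,t-\theta\}$ for some $\theta\in[0,M]$. Therefore
$$W(b)=\max\big\{W(0,b_{-i}),\ W(M,b_{-i})-(M-b_i)\big\}.$$
Applying this to each coordinate in turn gives (4), with $\kappa$ replaced by
$$\kappa_M(S)=M|S|-W(M1_S).$$
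Since $W$ is 1-Lipschitz in each coordinate, $\kappa_M(S)$ is nondecreasing in both $M$ and $S$. Also $\kappa_M(\emptyset)=0$. Let $\kappa=\lim_{M\to\infty}\kappa_M$. The limit commutes with the finite maximum, and inherits any symmetry of $W$. ∎

Call $S$ *optimal at $b$* if it attains the maximum in (4). We use three immediate consequences.

- **(O1)** Deleting a zero bid from an optimal set leaves it optimal, because $\kappa$ is nondecreasing.
- **(O2)** Fix $d$ with $d_i\ge0$ whenever $b_i=0$. For small $\varepsilon>0$, the optimal sets at $b+\varepsilon d$ are those that maximize $d(S)$ among the optimal sets at $b$.
- **(O3)** If $A=A(b)$ is optimal at $b$, then $b$ is good, because $W(w)\ge w(A)-\kappa(A)=W(b)+a(b)\cdot(w-b)$.

**Lemma 3.5 (The Outcome Looks Optimal to Every Pair).** *For every $b$ and every $C$ with $|C|\le2$, some set $S$ optimal at $b$ satisfies $S\cap C=A(b)\cap C$.*

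*Proof.* Let $d$ be $1$ on $C\cap A(b)$, $-1$ on the members of $C\setminus A(b)$ with positive bids, and $0$ elsewhere. Let $S$ be optimal at $b+\varepsilon d$ for a small $\varepsilon>0$. By (O2), $S$ is optimal at $b$. By $(\star)$,
$$W(b)+\varepsilon\,d(S)=W(b+\varepsilon d)\ge W(b)+\varepsilon\,|C\cap A(b)|.$$
So $S$ contains every index with $d_i=1$ and none with $d_i=-1$. Any members of $C\setminus A(b)$ that remain in $S$ bid zero, and we delete them by (O1). ∎

**Lemma 3.6 (Rounding Ties).** *Suppose the mechanism is also anonymous. Let $S$ be optimal at $b$, with $i\in S$, $j\notin S$ and $b_i=b_j$. Then $S\cup\{j\}$ and $S\setminus\{i\}$ are optimal at $b$.*

*Proof.* Fix $\sigma\in\{1,-1\}$, allowing $\sigma=-1$ only if $b_i>0$. Set $d_i=d_j=\sigma$. For $\ell\notin\{i,j\}$, set
$$d_\ell=\begin{cases}2&\ell\in S,\\-2&\ell\notin S,\ b_\ell>0,\\0&\ell\notin S,\ b_\ell=0.\end{cases}$$
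At $b+\varepsilon d$, bidders $i$ and $j$ have equal bids, so anonymity gives them the same status. By Lemma 3.5, some set $T$ optimal at $b+\varepsilon d$ contains both or neither. For small $\varepsilon$, (O2) says that $T$ is optimal at $b$ and $d(T)\ge d(S)$.

The pair $\{i,j\}$ contributes $+1$ or $-1$ to $d(T)-d(S)$. Every other index with $d_\ell\ne0$ on which $T$ and $S$ disagree contributes $-2$. Hence there is no such index, and the pair contributes $+1$.

Delete from $T$ the indices with $d_\ell=0$, using (O1). This leaves $S\cup\{j\}$ if $\sigma=1$, and $S\setminus\{i\}$ if $\sigma=-1$. Finally, if $b_i=0$, then $S\setminus\{i\}$ is optimal directly by (O1). ∎

**Definition 3.7 (Stability).** Let $b'$ arise from $b$ by strictly raising every confirmed bid, strictly lowering every unconfirmed positive bid, and keeping the rest. A deterministic mechanism is *stable* if, for every such pair, each bidder whose bid changed has the same confirmation status at $b$ and $b'$.

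For example, confirming the $k$ highest bids is stable, however ties are ordered.

**Theorem 3.8 (Exact Collapse).**

*(a) Every deterministic anonymous 2-SCP mechanism is SCP.*

*(b) A deterministic mechanism, anonymous or not, is SCP if and only if it is 2-SCP and stable.*

*Proof.* By Lemmas 3.2 and 3.3 and (O3), a deterministic 2-SCP mechanism is SCP provided that $A=A(b)$ is optimal at every $b$.

(a) Here $\kappa$ depends only on cardinality. So every bid in an optimal set is at least as high as every bid outside it, since otherwise a swap would improve the set.

Let $i$ be a lowest bidder in $A$ and $j$ a highest bidder outside $A$, omitting either index if it does not exist. By Lemma 3.5, some optimal set contains $i$ and excludes $j$. Among these sets, choose $S$ with $|S\triangle A|$ smallest.

If $\ell\in A\setminus S$, then $b_\ell\ge b_i$ by the choice of $i$, and $b_\ell\le b_i$ by optimality of $S$. Lemma 3.6 makes $S\cup\{\ell\}$ optimal, contradicting the choice of $S$. Likewise, if $\ell\in S\setminus A$, then $b_\ell=b_j$ and $S\setminus\{\ell\}$ is optimal, again a contradiction. Hence $S=A$.

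(b) Suppose the mechanism is 2-SCP and stable. Let $P=A\cup\{\ell:b_\ell>0\}$. Set $d_\ell=2^\ell$ on $A$, $d_\ell=-2^\ell$ on $P\setminus A$, and $d_\ell=0$ elsewhere. Distinct subsets of $P$ have distinct $d$-sums. By (O2), for small $\varepsilon>0$ all optimal sets at $b'=b+\varepsilon d$ meet $P$ in the same set $T$, and they are optimal at $b$. By (O1), $T$ itself is optimal at $b$. Lemma 3.5, applied at $b'$ to each singleton in $P$, gives $T=A(b')\cap P$. By stability this equals $A$.

Conversely, suppose the mechanism is SCP, and take $b,b'$ as in Definition 3.7. Adding $(\star)$ in both directions gives
$$\sum_\ell\big(a_\ell(b')-a_\ell(b)\big)(b'_\ell-b_\ell)\ge0.$$
Every term is nonpositive, so every term is zero. This is stability. ∎

Part (b) is the relevant statement for finite blocks. Under the hypotheses of (a), more than $k$ equal bids must all be rejected from a block of size $k$. Monotonicity then gives $W\equiv0$, and by (3) nothing is ever confirmed.

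### 3.3 Randomized mechanisms and arbitrary tie-breaking

**Definition 3.9 (Thin Mechanisms).** A mechanism is *$c$-thin* if, for every $n$ and every set $C$ of $c+1$ bidders, the set $\{(a_i(b))_{i\in C}:b\in\mathbb R_+^n\}$ has Lebesgue measure zero in $\mathbb R^{c+1}$.

The corresponding set for any larger $C$ then has measure zero in $\mathbb R^{|C|}$. A mechanism whose confirmation probabilities take countably many values is $c$-thin for all $c$. This includes every mechanism that tosses a bounded number of fair coins on each bid vector.

The following analytic lemma takes the place of Lemma 3.4. It is proved in Appendix A.

**Lemma 3.10 (Few Gradients ⟹ Convexity).** *Let $m\ge2$ and $\Omega=(0,\infty)^m$. Suppose $f:\Omega\to\mathbb R$ and $x:\Omega\to[0,1]^m$ satisfy:*

1. *$f(y+te_i)\ge f(y)+t\,x_i(y)$ whenever $y,\,y+te_i\in\Omega$.*
2. *Whenever one coordinate is fixed, $f$ is convex in the other $m-1$.*
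3. *$x(\Omega)$ has measure zero.*

*Then $f$ is convex.*

**Theorem 3.11 (Collapse up to Tie-Breaking).** *Let $c\ge2$, and let $(a,p,\beta)$ be $c$-thin and $c$-SCP. There is an SCP mechanism $(\tilde a,\tilde p,\tilde\beta)$ such that, for every $n$:*

1. *The two mechanisms have the same honest payoffs at every bid vector.*
2. *They coincide outside a set of measure zero.*
3. *$\tilde a$ takes values in the closure of the range of $a$. In particular, determinism and block size are preserved.*

*With $c=2$, this applies to every 2-SCP mechanism whose confirmation probabilities take countably many values.*

*Proof.* Fix $n$. We show by induction on $m$ that $W$ is convex in any $m$ coordinates when the others are fixed. For $m\le c$, Lemma 3.2 provides a supporting affine function at every point. For $m>c$, apply Lemma 3.10 to the restriction of $W$ and the corresponding coordinates of $a$. Its three hypotheses are $(\star)$, the induction hypothesis, and thinness. Continuity extends convexity to the boundary. Thus $W$ is convex on $\mathbb R_+^n$.

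Almost every $b$ is an interior point where $W$ is differentiable. At such a point, the one-coordinate case of $(\star)$ forces $a(b)=\nabla W(b)$, so $b$ is good. We leave the mechanism unchanged at good vectors.

If $b$ is not good, choose good vectors $b^k\to b$ with $b^k\ge b$ coordinatewise. After passing to a subsequence, $a(b^k)$ converges, and we call its limit $\tilde a(b)$. By continuity of $W$, inequality $(\star)$ holds at $b$ for all $w$, with $\tilde a(b)$ in place of $a(b)$. Define
$$\tilde p_i(b)=b_i\tilde a_i(b)-g_i(b_i).$$
This is at most $b_i\tilde a_i(b)$, since $g_i\ge0$. It is nonnegative, since monotonicity gives
$$b_i\,a_i(b^k)\ \ge\ b_i\,a_i(b_i,b^k_{-i})\ \ge\ u_i(b_i,b^k_{-i})=g_i(b_i).$$
Let the total burn be
$$\sum_i\tilde p_i(b)-\mu(b)=b\cdot\tilde a(b)-W(b).$$
This is at most the total payment because $\mu\ge0$. It is nonnegative by $(\star)$ with $w=0$. Divide it among the bidders in proportion to their payments.

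The resulting mechanism satisfies Definition 2.1 and has the same $\mu$ and $u_i$. It therefore satisfies (P1) and (P2). All its bid vectors are good, so it is SCP by Lemma 3.3. ∎

## 4 Corollaries of the Characterization

Our first application shows that resistance to the smallest and the largest coalitions implies resistance to all those in between. It needs no determinism, symmetry, or thinness.

**Corollary 4.1.** *A mechanism is SCP if and only if it is 1-SCP and Global-SCP.*

*Proof.* The forward direction is immediate. For the converse, (2) with $C=[n]$ shows that every vector is good, and 1-SCP gives (P2). By Lemma 3.3, it remains to prove (P1).

Let $U=\sum_ju_j$. Comparing (3) for $C=\{i\}$ and for $C=[n]$ shows that $U-u_i$ does not depend on $b_i$. Since $u_i(0,b_{-i})=0$,
$$u_i(b)=U(b)-U(0,b_{-i}).\tag{5}$$
Put $g_i(t)=U(te_i)$. We claim that $U(b)=\sum_ig_i(b_i)$, by induction on the number $s$ of positive bids. This is clear for $s\le1$. For $s\ge2$, sum (5) over the positive bids and apply the induction hypothesis:
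$$U(b)=s\,U(b)-(s-1)\sum_ig_i(b_i).$$
This proves the claim, and (5) becomes $u_i(b)=g_i(b_i)$. ∎

Our second application extends the single-item description in [6, Lemma 4.1] to every finite block size, at the level of payoffs.

**Corollary 4.2.** *Consider a deterministic, weakly symmetric, 2-SCP mechanism with finite block size $k$. Every confirmed bidder pays their bid. Moreover, there are $0=\kappa_0\le\kappa_1\le\dots\le\kappa_k\le\infty$ such that*
$$\mu(b)=\max_{|S|\le k}\big(b(S)-\kappa_{|S|}\big).$$
*Conversely, every such revenue function is attained by a deterministic pay-as-bid SCP mechanism with block size $k$.*

*Proof.* Applying weak symmetry to vectors with one positive bid shows that all the $g_i$ equal a single function $g$. If $n$ bidders bid $t$, then $n\,g(t)\le kt$. Letting $n\to\infty$ gives $g=0$. So the mechanism is pay-as-bid and $\mu=W$.

Now apply Lemma 3.4. Its function $\kappa$ depends only on cardinality, and is unaffected by appending zero bids. It is infinite for $|S|>k$, because $W(M1_S)\le kM$.

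For the converse, confirm a maximizing set $S$, charge its bids, and burn $\kappa_{|S|}$ in total. Then (P1) and (P2) hold, and every vector is good as in (O3). Lemma 3.3 applies. ∎

## 5 Discussion

Theorem 3.11 changes the mechanism at ties and assumes thinness. We show that both are necessary.

Tie-breaking is *consistent* in the sense of [6] if an unconfirmed bidder who changes their bid and stays unconfirmed cannot alter the status of a bidder whose utility is zero both before and after. The theorem of [6] is stated for anonymous mechanisms, but this definition is illustrated there with lexicographic auctions, which are only weakly symmetric. The theorem does not extend to that class.

**Proposition 5.1 (Ties Separate Every Level).** *For every $c\ge1$, there is a deterministic, weakly symmetric mechanism with block size $c+1$ and consistent tie-breaking that is $c$-SCP but not $(c+1)$-SCP.*

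*Proof.* Rank the bids in decreasing order, with ties ordered by index. Confirm the first $c$, or all of them if there are fewer. Also confirm the bid of rank $c+1$ if it equals the highest bid. Confirmed bidders pay their bids. The payment of rank $c+1$ is burned, and the rest goes to the miner. Then $u_i=0$ and $\mu(b)=W(b)=\max_{|S|\le c}b(S)$, so (P1) and (P2) hold.

*The mechanism is $c$-SCP.* Take $w,b$ as in Lemma 3.3. If $|A(b)|\le c$, the right side of $(\star)$ is $w(A(b))\le W(w)$. Otherwise $A(b)$ consists of $c+1$ bids equal to some $t$, and the burn is $t$. Some $j\in A(b)$ has $w_j\in\{t,0\}$, so
$$w(A(b))-t\le w(A(b)\setminus\{j\})\le W(w).$$

*It is not $(c+1)$-SCP.* Let $c+1$ bidders of value $2$ all bid $1$. Their joint utility with the miner rises from $2c$ to $2(c+1)-1$.

*Tie-breaking is consistent.* Suppose $j$ is unconfirmed. Deleting $j$ does not change the first $c$ bids or the highest bid. It changes the bidder of rank $c+1$ only if $j$ held that rank. In that case $b_j$ is below the highest bid, and so is its replacement, if any. Hence deleting $j$ does not change the confirmed set. That set is therefore the same for all losing bids of $j$. ∎

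Ordering ties uniformly at random preserves $W$, the inequalities $(\star)$, and the profitable collusion. This gives an anonymous separating mechanism with rational probabilities. So neither anonymity nor determinism can be dropped from Theorem 3.8(a).

The second separation cannot be repaired by changing ties. It is proved in Appendix A.

**Proposition 5.2 (Lotteries Separate Every Level).** *For every $c\ge1$, there is a randomized $c$-SCP mechanism with block size $1$ such that no mechanism with the same honest payoffs is $(c+1)$-SCP. It can be chosen to be $(c+1)$-thin or, alternatively, anonymous.*

Thus, for $d\ge2$, exactly $d$ colluding bidders must be ruled out to guarantee that a $d$-thin mechanism is SCP up to tie-breaking.

### 5.1 Open questions

- *Discrete bids.* Our proofs use arbitrarily small changes of bids. What remains true when values and bids lie on a grid?
- *The size of the gain.* The lotteries of Proposition 5.2 are only slightly non-convex. What fraction of the surplus can a large coalition gain against a randomized $c$-SCP mechanism?
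- *Richer values.* Does Theorem 3.11 extend to bidders who care about their position in the block?

## References

[1] G. Blekherman, S. S. Dey, M. Molinaro, S. Sun. Sparse PSD approximation of the PSD cone. arXiv:2002.02988.

[2] M. G. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. AMS* 27, 1992.

[3] H. Chung, T. Roughgarden, E. Shi. Collusion-resilience in transaction fee mechanism design. EC 2024. arXiv:2402.09321.

[4] H. Chung, E. Shi. Foundations of transaction fee mechanism design. SODA 2023.

[5] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[6] Y. Gafni. A small collusion is all you need. arXiv:2510.05986.

[7] Y. Gafni, A. Yaish. Transaction fee mechanisms robust to welfare-increasing collusion. As cited in [6].

[8] A. Ganesh, C. Thomas, S. M. Weinberg. Characterizing off-chain influence proof transaction fee mechanisms. ITCS 2026. arXiv:2512.02354.

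[9] A. V. Goldberg, J. D. Hartline. Collusion-resistant mechanisms for single-parameter agents. SODA 2005.

[10] R. B. Myerson. Optimal auction design. *Math. Oper. Res.* 6, 1981.

[11] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.* 16, 1987.

[12] T. Roughgarden. Transaction fee mechanism design. EC 2021. arXiv:2106.01340.

[13] J. Schummer. Manipulation through bribes. *J. Econ. Theory* 91, 2000.

[14] E. Shi, H. Chung, K. Wu. What can cryptography do for decentralized mechanism design? ITCS 2023.

[15] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

[16] F. Zhang, E. Park, K. Wu. Beyond incentive compatibility: Rational harm-proof transaction fee mechanisms. arXiv:2609.32005.

## A Missing Proofs

### Proof of Lemma 3.10

We use Alexandrov's theorem in the following form ([15, Theorem 14.25]; see also [5, §§6.3–6.4]). Let $\varphi$ be defined on an open convex subset of $\mathbb R^m$, with $\varphi(z)+K|z|^2$ convex for some $K$. At almost every $z$, the function $\varphi$ is differentiable and has a second-order Taylor expansion with a symmetric matrix $H(z)$. At these points,
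$$\nabla\varphi(z')=\nabla\varphi(z)+H(z)(z'-z)+o(|z'-z|)\tag{6}$$
as $z'\to z$ through points of differentiability. The distributional Hessian of $\varphi$ is $H(z)\,dz$ plus a positive semidefinite singular measure. Consequently, $\varphi$ is convex if $H\succeq0$ almost everywhere.

*Step 1: Regularization.* Hypothesis 1, used in both directions, makes $f$ 1-Lipschitz in each coordinate. So $f$ is $\sqrt m$-Lipschitz. For $\varepsilon>0$, let $r=2\sqrt m\,\varepsilon$. For $z\in(r,\infty)^m$, define
$$f_\varepsilon(z)=\sup_{y\in\Omega}\Big(f(y)-\frac{|y-z|^2}{2\varepsilon}\Big)=\max_{|h|\le r}\Big(f(z+h)-\frac{|h|^2}{2\varepsilon}\Big).$$
The two expressions agree because any $y$ with $|y-z|>r$ gives less than $f(z)$. The Lipschitz bound also gives $0\le f_\varepsilon-f\le m\varepsilon/2$.

By the first expression, $f_\varepsilon(z)+|z|^2/(2\varepsilon)$ is a supremum of affine functions, so Alexandrov's theorem applies to $f_\varepsilon$. By the second expression and hypothesis 2, $f_\varepsilon$ is convex whenever one coordinate is fixed. Hence all proper principal minors of its Hessian $H$ are nonnegative almost everywhere.

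*Step 2: No new gradients appear.* Let $f_\varepsilon$ be differentiable at $z$, and let $y$ attain the supremum. The function $z'\mapsto f(y)-|y-z'|^2/(2\varepsilon)$ touches $f_\varepsilon$ from below at $z$. Therefore $\nabla f_\varepsilon(z)=(y-z)/\varepsilon$. Hypothesis 1 and the optimality of $y$ give, for small $t$ of either sign,
$$t\,x_i(y)\le f(y+te_i)-f(y)\le t\,\frac{y_i-z_i}{\varepsilon}+\frac{t^2}{2\varepsilon}.$$
It follows that $\nabla f_\varepsilon(z)=x(y)\in x(\Omega)$.

*Step 3: The Hessian is singular almost everywhere.* Let $E$ be the set of points at which (6) holds for $f_\varepsilon$ with $H(z)$ invertible. Then $E=\bigcup_{k\ge1}E_k$, where $E_k$ consists of those $z\in E$ such that
$$|\nabla f_\varepsilon(z')-\nabla f_\varepsilon(z)|\ge|z'-z|/k\quad\text{for all }z'\in E\text{ with }|z'-z|<1/k.$$
Cut $E_k$ into countably many pieces of diameter less than $1/k$. On each piece, $\nabla f_\varepsilon$ is injective with a Lipschitz inverse. By Step 2, the piece is then a Lipschitz image of a subset of the null set $x(\Omega)$, so it is null. Hence $\det H=0$ almost everywhere.

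All principal minors of the symmetric matrix $H$ are thus nonnegative almost everywhere. So $H\succeq0$ almost everywhere, and $f_\varepsilon$ is convex. Letting $\varepsilon\to0$ shows that $f$ is convex. ∎

### Proof of Proposition 5.2

We add lotteries to a first-price auction with a burned reserve of $1$.

*The lotteries.* Let $m=c+1$, $\alpha=1/(m+1)$ and $\gamma=\alpha/(6m)$. Let $Q=I-J/c$, where $J$ is the $m\times m$ all-ones matrix. By Cauchy–Schwarz, $d^\top Qd\ge0$ whenever $d$ has at most $c$ nonzero entries. On the other hand, $\mathbf 1^\top Q\mathbf 1=-m/c<0$.

For $y\in(0,2)^m$, put $z=y-\mathbf 1$ and
$$q(y)=\frac\alpha2+\alpha\sum_iz_i+\frac\gamma2\,z^\top Qz,\qquad \pi(y)=\nabla q(y)=\alpha\mathbf 1+\gamma Qz.$$
We have $|(Qz)_i|\le2$ and $|z^\top Qz|\le2m$. Thus $\pi_1,\dots,\pi_m$ and $\pi_0=1-\sum_{i\geq 1}\pi_i$ are all at least $\alpha-2m\gamma=2\alpha/3$.

Let $L_y(w)=q(y)+\pi(y)\cdot(w-y)$ be the tangent plane of $q$ at $y$. We claim that
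$$L_y(w)\le\max\{0,\,w_1-1,\dots,w_m-1\}\qquad\text{for }w\notin(0,2)^m.\tag{7}$$
Put $\zeta=w-\mathbf 1$ and $\zeta_0=0$. Then
$$L_y(w)=\frac\alpha2-\frac\gamma2\,z^\top Qz+\sum_{i=0}^m\pi_i\zeta_i\ \le\ \frac{2\alpha}3+\sum_{i=0}^m\pi_i\zeta_i.$$
Some $|\zeta_i|$ is at least $1$, so the smallest of $\zeta_0,\dots,\zeta_m$ lies at least $1$ below the largest. Their $\pi$-average is therefore at most $\max_{0\le i\le m}\zeta_i-2\alpha/3$. This proves (7).

*The mechanism.* At a bid vector $b$ of any length, consider these options:

- Confirm nobody, with score $0$.
- Confirm a bidder $i$, with score $b_i-1$.
- For a set $T$ of $m$ bidders with $b_T\in(0,2)^m$, confirm at most one of them, choosing $i$ with probability $\pi_i(b_T)$. The score is $q(b_T)$.

Select an option of highest score. The winner pays their bid, and we burn the fraction of it that makes the miner's expected revenue equal to the score. This is feasible: the highest score is nonnegative, and the expected burn is $0$, $1$, or $-L_{b_T}(0)$, which is nonnegative by (7).

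Thus $u_i=0$, and $\mu=W$ is the highest score. No option involving a zero bid is ever selected. So appending zeros changes no payoff, and (P1) and (P2) hold.

Breaking ties between options uniformly at random makes the mechanism anonymous. Breaking them in a fixed order leaves at most $c+1$ nonzero confirmation probabilities, which makes it $(c+1)$-thin.

*The mechanism is $c$-SCP.* Take $w,b$ as in Lemma 3.3. It suffices to check $(\star)$ for each highest-scoring option, since the inequality is preserved by averaging. For the three kinds of option, its right side is $0$, $w_i-1$, or $L_{b_T}(w_T)$.

The first two are at most $W(w)$. By (7), so is the third when $w_T\notin(0,2)^m$. Otherwise $w_T$ has no zero entry, so $d=w_T-b_T$ has at most $c$ nonzero entries. Then
$$L_{b_T}(w_T)=q(w_T)-\frac\gamma2\,d^\top Qd\le q(w_T)\le W(w).$$

*Its payoffs are incompatible with $(c+1)$-SCP.* Take exactly $m$ bidders. Since $q(\mathbf 1)>0$, we have $W=q$ near $\mathbf 1$. There $W$ is strictly concave in the direction $\mathbf 1$. By (2) with $C=[m]$, every $(c+1)$-SCP mechanism has a convex total surplus on $\mathbb R_+^m$. So none has the same honest payoffs. ∎
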